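# Absorbed Particle Motions under Uniform Mixing: A Short Proof of the Del Moral–Doucet Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov particle moves among hard and soft obstacles. We assume that it can survive one more step from every site outside the hard obstacles, and that the rows of some power of its killed transition kernel are uniformly comparable. Del Moral and Doucet showed that its law given survival then converges geometrically to a unique eigenmeasure, and they gave explicit estimates for the Lyapunov exponent. We prove their theorem in full, with smaller constants and without their assumption on the ratios of the potential. The proof rests on one induction, in which the same measure is subtracted from two unnormalized flows.

## INTRODUCTION

Let $X_n$ be a Markov chain with transition kernel $M$ on a measurable space $E$. At each visit to a site $x$ it survives with probability $G(x)$, and $T$ denotes the time of its death. The objects of interest are

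$$\mu_n^{(x)}=\mathbb P_x(X_n\in\cdot\mid T>n)\quad\text{and}\quad \mathbb P_x(T>n).$$

Both are determined by the kernel $Q(x,dy)=M(x,dy)G(y)$ on $S=\{G>0\}$. Suppose that $Q(1)>0$ and that, for some $m\ge1$ and $\delta>0$, we have $Q^m(x,\cdot)\ge\delta Q^m(y,\cdot)$ for all $x,y\in S$. Theorem 1 of Del Moral and Doucet [1] states that $\mu_n^{(x)}$ converges geometrically to an eigenmeasure $\mu$ of $Q$. It identifies the eigenvalue with the decay rate of the survival probability, and it bounds the errors of two approximations of that rate. This article gives a simpler proof.

Two methods are in common use for such results. The first conditions the chain on survival up to a fixed horizon. It was developed by Del Moral, Guionnet and Miclo [2,3] and is the method of Ref. [1]. Later versions, with no $\delta$-dependent prefactor in the total variation bound, are in Refs. [4–6]; see Ref. [7] for a survey. One compares survival probabilities from different sites, builds an inhomogeneous Markov semigroup, minorizes its transitions, multiplies their contraction coefficients, and transfers the result to the nonlinear flow. The classical tracking of extreme ratios in products of positive matrices, as in Ref. [8], is a dual form of this argument.

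The second method uses the contraction theorems of Birkhoff [9] and Hopf [10], for which Refs. [11–13] give self-contained proofs. It yields the sharp factor $(1-\delta)/(1+\delta)$ per $m$ steps, and the work lies in the contraction theorem itself.

We replace these constructions by the following observation. *Of two positive measures, the one with the larger mass dominates $\delta$ times the other after $m$ steps.* Subtracting this common part keeps both measures positive and preserves their difference. If they were scaled to have equal mass at the final time, the subtraction multiplies that final mass by exactly $1-\delta$. Repeating it gives

$$\|\mu_n^{(x)}-\mu\|\le(1-\delta)^{[n/m]}.$$

The induction uses only the linearity of $Q$ and this observation. It needs no auxiliary Markov kernel, ergodic coefficient or projective metric, and no prior comparison of survival probabilities.

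The removal of a common part is Doeblin's idea [14]. The inequality it gives here, Lemma 1, is a non-sharp form of Hopf's, so we claim neither that inequality nor its rate as new. Our contribution is to perform the subtraction on the unnormalized flows, letting their current masses decide which one supplies the common part. We also obtain the logarithmic estimate of Ref. [1] by applying the lemma to a ratio and to its reciprocal. We know of no earlier proof along these lines.

The last section is not needed for the main theorem. It recovers the time-uniform particle estimate of Ref. [1] for soft and repulsive obstacles.

## ABSORPTION BY HARD AND SOFT OBSTACLES

Let $G:E\to[0,1]$ be measurable, with $S=\{G>0\}$ nonempty. The hard obstacles form the set $E-S$, and the soft ones form the set $\{0<G<1\}$. We write $B_b(S)$ for the bounded measurable functions on $S$, $\mathscr P(S)$ for the probability measures, and $\delta_x$ for the Dirac mass at $x$. The space $\mathscr P(S)$ is complete for the total variation distance

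$$\|\nu-\pi\|=\sup_{0\le f\le1}|\nu(f)-\pi(f)|.$$

We keep the accessibility condition of Ref. [1].

**Assumption (A).** $M(x,S)>0$ for every $x\in S$.

On $S$, set

$$Q(f)=M(Gf),\qquad g_n=Q^n(1),\qquad g=g_1=M(G).$$

In Ref. [1], $Q$ and $g$ are called $Q'$ and $G'$. Under (A), the operator $Q$ preserves strict positivity. We may therefore define maps of $\mathscr P(S)$ into itself by

$$\Phi_n(\nu)=\frac{\nu Q^n}{\nu Q^n(1)},$$

and they satisfy $\Phi_{n+k}=\Phi_n\circ\Phi_k$. For $x\in S$ the Markov property gives

$$\mathbb E_x\big(f(X_n)1_{T>n}\big)=\mathbb E_x\Big(f(X_n)\prod_{k=0}^nG(X_k)\Big)=G(x)\,Q^n(f)(x),$$

so that $\mu_n^{(x)}=\Phi_n(\delta_x)$.

## FEYNMAN-KAC SEMIGROUP

The logarithmic Lyapunov exponent and its finite time versions are

$$\Lambda(G)=\lim_{n\to\infty}\sup_{x\in S}\Lambda_n^{(x)}(G),\qquad \Lambda_n^{(x)}(G)=\frac1n\log g_n(x).$$

The existence of the limit is part of the proof below. The mixing condition is as follows.

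**Assumption (H).** There are an integer $m\ge1$ and a number $\delta\in(0,1]$ such that

$$Q^m(x,\cdot)\ge\delta\,Q^m(y,\cdot)\qquad\text{for all }x,y\in S.$$

We put $\rho_n=(1-\delta)^{[n/m]}$, where $[\cdot]$ is the integer part and $0^0=1$.

**Theorem 1.** *Under (A) and (H), the kernel $Q$ has exactly one eigenmeasure $\mu$ in $\mathscr P(S)$. It satisfies*

$$\Lambda(G)=\log\mu M(G)\quad\text{and}\quad \mu M(Gf)=e^{\Lambda(G)}\mu(f),\qquad f\in B_b(S).$$

*Moreover,*

$$\sup_{x\in S}\|\mu_n^{(x)}-\mu\|\le\rho_n\qquad(n\ge0),\tag{1}$$

$$\sup_{x\in S}|\Lambda_n^{(x)}(G)-\Lambda(G)|\le\frac2n\log\frac1\delta\qquad(n\ge1),\tag{2}$$

$$\sup_{x\in S}|\log\mu_n^{(x)}M(G)-\Lambda(G)|\le\frac{\rho_n}{\delta}\qquad(n\ge0).\tag{3}$$

The assumption $(G',Q')_m$ of Ref. [1] is (H) together with a bound $g(x)\ge r\,g(y)$, where $r\le1$. The constants $r$ and $\delta$ are implicitly positive there, since the three right-hand sides are

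$$\frac2\delta(1-\delta^2)^{[n/m]},\qquad\frac{2m}{r\delta^3n},\qquad\frac4\delta(1-\delta^2)^{[n/m]}.$$

As $1-\delta\le1-\delta^2$ and $\log(1/\delta)\le1/\delta$, Theorem 1 contains the original statement. This remains true if the total variation norm is taken to be twice ours. The proof in Ref. [1] does not write out the third estimate, and the Lipschitz bound on the logarithm used there would introduce a factor $1/r$. We prove it for every $n\ge 0$.

We first record the consequence for the laws $\eta_n^{(x)}=\mathbb P_x(X_n\in\cdot\mid T\ge n)$. For a probability measure $\eta$ on $E$ with $\eta(G)>0$, define $\Psi(\eta)\in\mathscr P(S)$ by $\Psi(\eta)(f)=\eta(Gf)/\eta(G)$.

**Corollary 1.** *Under (A) and (H), the measure $\mu M$ is the only fixed point of $\eta\mapsto\Psi(\eta)M$. For $x\in S$ and $n\ge1$,*

$$\|\eta_n^{(x)}-\mu M\|\le\rho_{n-1}\quad\text{and}\quad|\log\eta_n^{(x)}(G)-\Lambda(G)|\le\rho_{n-1}/\delta.$$

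Indeed, $\Psi(\nu M)=\Phi_1(\nu)$, so the fixed points are exactly the measures $\nu M$ with $\Phi_1(\nu)=\nu$. The estimates follow from (1) and (3), because $\eta_n^{(x)}=\mu_{n-1}^{(x)}M$.

The next lemma is the subtraction argument described in the introduction.

**Lemma 1.** *Assume (H). Let $0\le f\le w$ in $B_b(S)$ and $n\ge0$. If $\alpha,\beta$ are finite nonnegative measures on $S$ with $\alpha Q^n(w)=\beta Q^n(w)=c$, then*

$$|\alpha Q^n(f)-\beta Q^n(f)|\le c\,\rho_n.$$

*Proof.* We use induction on $n$. For $n<m$, both terms lie in $[0,c]$ and $\rho_n=1$.

Let $n\ge m$. By symmetry, suppose $\alpha(1)\ge\beta(1)$. Integrating (H) against $\alpha(dx)\beta(dy)$ gives $\beta(1)\,\alpha Q^m\ge\delta\,\alpha(1)\,\beta Q^m$. Hence $\alpha Q^m\ge\delta\,\beta Q^m$, which also holds trivially if $\beta=0$. The measures

$$\tilde\alpha=\alpha Q^m-\delta\,\beta Q^m,\qquad\tilde\beta=\beta Q^m-\delta\,\beta Q^m$$

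are therefore nonnegative, and $\tilde\alpha Q^{n-m}(w)=\tilde\beta Q^{n-m}(w)=(1-\delta)c$. By the induction hypothesis,

$$|(\alpha-\beta)Q^n(f)|=|(\tilde\alpha-\tilde\beta)Q^{n-m}(f)|\le(1-\delta)c\,\rho_{n-m}=c\,\rho_n.\qquad\square$$

*Proof of Theorem 1.* Let $\nu,\pi\in\mathscr P(S)$ and $0\le f\le w$, with $w$ bounded and strictly positive. Lemma 1, applied to $\nu/\nu Q^n(w)$ and $\pi/\pi Q^n(w)$, gives

$$\left|\frac{\Phi_n(\nu)(f)}{\Phi_n(\nu)(w)}-\frac{\Phi_n(\pi)(f)}{\Phi_n(\pi)(w)}\right|\le\rho_n.\tag{4}$$

*The eigenmeasure.* With $w=1$, this reads

$$\|\Phi_n(\nu)-\Phi_n(\pi)\|\le\rho_n.\tag{5}$$

Taking $\pi=\Phi_k(\nu)$ shows, in the usual way, that $\nu_n=\Phi_n(\nu)$ is a Cauchy sequence. Call its limit $\mu$. Letting $n\to\infty$ in $\nu_nQ=\nu_n(g)\,\nu_{n+1}$ yields

$$\mu Q=\lambda\mu,\qquad\lambda=\mu(g)>0.$$

Every eigenmeasure in $\mathscr P(S)$ is fixed by all the maps $\Phi_n$. Thus (5) gives both uniqueness and (1).

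*The exponent.* Let $s=\sup g_m$, so that $\delta s\le g_m\le s$ by (H). Since $Q^n(g_m)=Q^m(g_n)$, a second use of (H) gives

$$s\,g_n(x)\ge Q^n(g_m)(x)\ge\delta\,Q^n(g_m)(y)\ge\delta^2s\,g_n(y)\qquad(x,y\in S,\ n\ge0).\tag{6}$$

Integrate against $\mu$ in either variable. As $\mu(g_n)=\lambda^n$, we obtain $\delta^2\lambda^n\le g_n\le\delta^{-2}\lambda^n$. This proves that $\Lambda(G)$ exists and equals $\log\lambda$, and it proves (2).

*The logarithmic estimate.* Put $u=\mu_n^{(x)}(g)$, $a=\inf g$ and $b=\sup g$. By (6) with $n=1$, we have $a\ge\delta^2b>0$. Apply (4) to $\delta_x$ and $\mu$, first with $(f,w)=(g/b,1)$ and then with $(f,w)=(a,g)$. This gives

$$|u-\lambda|\le b\rho_n\quad\text{and}\quad|u^{-1}-\lambda^{-1}|\le\rho_n/a.$$

By the Cauchy–Schwarz inequality,

$$(\log u-\log\lambda)^2=\Big(\int_\lambda^u\frac{dt}t\Big)^2\le|u-\lambda|\,|u^{-1}-\lambda^{-1}|\le\frac{\rho_n^2}{\delta^2},$$

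which is (3). $\square$

Inequality (6) also explains why no assumption on the ratios of $g$ was needed: under (A) and (H), one always holds with $r=\delta^2$.

A sufficient condition for (H) can be stated in terms of the Markov kernel $M'(x,dy)=Q(x,dy)/g(x)$, for which the hard obstacles are repulsive. The first assertion below is Proposition 1 of Ref. [1].

**Proposition 1.** *Assume (A), and suppose that for some $m\ge1$, some $r,\varepsilon\in(0,1]$ and all $x,y\in S$,*

$$g(x)\ge r\,g(y)\quad\text{and}\quad M'^{\,m}(x,\cdot)\ge\varepsilon\,M'^{\,m}(y,\cdot).$$

*Then (H) holds with $\delta=\varepsilon r^m$, and $g_n(x)\ge\delta\,g_n(y)$ for all $n\ge0$ and $x,y\in S$.*

*Proof.* With $a=\inf g$ and $b=\sup g$, we have $a\ge rb$ and $a^nM'^{\,n}\le Q^n\le b^nM'^{\,n}$. For $n=m$ this gives (H). For $n<m$ it gives $g_n(x)\ge r^ng_n(y)\ge\delta g_n(y)$. For $n\ge m$, integrate $g_{n-m}$ in (H). $\square$

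**Example 1.** Let $E=\{0,1,2\}$ and $G=1_{\{1,2\}}$. Suppose that the chain never leaves $0$ or $1$, and that from $2$ it jumps to $1$ with probability $\delta$ and to $0$ otherwise. Then (A) and (H) hold with $m=1$. For $n\ge1$ we have $g_n(1)=1$ and $g_n(2)=\delta$, so the left side of (2) equals $n^{-1}\log(1/\delta)$. Thus (2) is optimal up to the factor $2$.

## PARTICLE APPROXIMATIONS

Ref. [1] proposes two systems of $N$ particles $\xi_n^1,\dots,\xi_n^N$ in $S$ for soft and repulsive obstacles. We consider only these, and not the systems that can die out on the hard obstacles.

Write $\mu_n^N=N^{-1}\sum_i\delta_{\xi_n^i}$. The initial particles are independent with a common law $\pi_0\in\mathscr P(S)$. For $n\ge1$, set $\pi_n=\Phi_1(\mu_{n-1}^N)$. Given the past, the particles at time $n$ are independent, with the following laws.

- In the first system, each particle has law $\pi_n$.
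- In the second, $\xi_n^i$ has law $Q(\xi_{n-1}^i,\cdot)+(1-g(\xi_{n-1}^i))\,\pi_n$.

In both cases the average of the $N$ conditional laws is $\pi_n$.

We use a standard consequence of the Marcinkiewicz–Zygmund inequality [15]. For each $p\ge1$ there is a constant $b_p$ such that independent random variables with $|Y_i|\le1$ satisfy

$$\mathbb E\Big(\Big|\frac1N\sum_{i=1}^N(Y_i-\mathbb EY_i)\Big|^p\Big)^{1/p}\le\frac{b_p}{\sqrt N}.\tag{7}$$

**Theorem 2.** *Assume (A) and (H). Let $\kappa>0$ satisfy $\inf g_j\ge\kappa\sup g_j$ for all $j\ge0$; by (6), one may take $\kappa=\delta^2$. For either system, any measurable $0\le f\le1$, and all $p\ge1$, $N\ge1$ and $n\ge0$,*

$$\mathbb E\big(|\mu_n^N(f)-\mu(f)|^p\big)^{1/p}\le\frac{m\,b_p}{\kappa\delta\sqrt N}+\rho_n.$$

*Proof.* We use the telescoping decomposition familiar from Refs. [2,4]:

$$\mu_n^N(f)-\Phi_n(\pi_0)(f)=\sum_{k=0}^n\big[\Phi_{n-k}(\mu_k^N)(f)-\Phi_{n-k}(\pi_k)(f)\big].$$

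Fix $k$ and put $j=n-k$. The $k$th term equals $\mu_k^N(h)/\mu_k^N(g_j)$, where

$$h=Q^j(f)-\Phi_j(\pi_k)(f)\,g_j.$$

The function $h$ is determined by the particles before time $k$, and $\pi_k(h)=0$. Applying (5) to $\delta_x$ and $\pi_k$ gives $|h|\le\rho_jg_j$. By (7), used conditionally on the past, the $k$th term has $L^p$ norm at most $b_p\rho_j/(\kappa\sqrt N)$.

Finally, $\sum_{j\ge0}\rho_j=m/\delta$, and $\|\Phi_n(\pi_0)-\mu\|\le\rho_n$ by (5). $\square$

Under the hypotheses of Proposition 1 we may take $\kappa=\delta=\varepsilon r^m$, and then $m/(\kappa\delta)\le m/(\varepsilon^4r^{3m-1})$. For $\delta<1$ we also have

$$\rho_n\le(1-\delta^2)^{n/m-1}\le\frac1{(1-\delta^2)\sqrt N}\qquad\text{whenever}\quad n\ge\frac{m\log N}{2\log(1/(1-\delta^2))}.$$

Applying Theorem 2 to $(1+f)/2$, for $|f|\le1$, therefore recovers Theorem 2 of Ref. [1], with its dependence on $m$, $r$ and $\varepsilon$.
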